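# Non-Convex P-norm Projection: the Norm Curve Conjecture and the Number of Nearest Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Das Gupta and Kumar reduced Euclidean projection onto the $L_p$ ball, $0<p<1$, to a family of scalar equations. They conjectured that some derivative of the associated norm curve has a single zero crossing. We prove that for every $p$ there is a derivative, of order independent of the dimension and the data, with at most one crossing. The least such order is 2 for $p\le 1/2$ and 1 for $p\ge 3/5$, but it is asymptotic to $\log_2(1/(2p-1))$ as $p\downarrow 1/2$. We also show that each scalar equation has at most four roots with positive multiplier. Consequently every vector has at most three nearest points on the ball up to symmetry, and at most two unless $1/2<p<3/5$. The constants four and three are attained for $1/2<p\le 0.53$.

## 1. Introduction

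Wavelet coefficients and gradients of natural images have sharply peaked, heavy-tailed distributions, which motivates $L_p$ priors with $p<1$. Such a prior can enter a least squares problem as a penalty or as a constraint. With an identity measurement matrix, the penalty form separates into scalar problems. Their thresholds are known [11], and their solutions have exact series expansions [12]. The constrained form is

$$\min_{\mathbf x}\ \tfrac12\|\mathbf x-\mathbf v\|_2^2\quad\text{s.t.}\quad\sum_{i=1}^n|x_i|^p\le z. \tag{1}$$

For $p=1$ it has one solution, which can be found by sorting [6]. For $p<1$ it may have several, and they need not solve any penalized problem.

Das Gupta and Kumar [5] proposed an exhaustive search of the KKT system of (1), whose polynomial time guarantee rests on a conjecture. Bahmani and Raj [2] derived basic properties of the solutions. Yang, Wang and Wang [13] compute stationary points by reweighted $L_1$ projections. Won, Lange and Xu [14] solve the Lagrangian dual, which can leave a gap. To our knowledge, earlier work neither settles the conjecture nor gives the maximal number of solutions of (1). We do both.

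### 1.1. KKT branching and the number of roots

Zero entries of $\mathbf v$ can be dropped, and signs can be restored afterwards. We therefore assume $v_1\ge\dots\ge v_n>0$ and $0<z<\sum v_i^p$. Put

$$q=1-p,\qquad f_v(x)=x^q(v-x),\qquad f=f_1,\qquad \kappa=\frac q{1+q},\qquad\tau=f(\kappa).$$

The non-zero entries of a solution satisfy $f_{v_i}(x_i)=\lambda$, where $\lambda=p\theta$ in the notation of [5]. For $0\le\lambda\le\tau v^{1+q}$, the equation $f_v(x)=\lambda$ has a left root $L_v(\lambda)\le\kappa v$ and a right root $R_v(\lambda)\ge\kappa v$. We write $L=L_1$ and $R=R_1$, so that $R_v(\lambda)=vR(\lambda/v^{1+q})$.

The search in [5] has three stages. The first (CSC) runs over all support sizes $k$. The second (ESE) chooses the left or right root for entry $k$, while earlier entries take right roots. The third (RSE) solves the norm constraint for $\lambda$. Whenever $k$ is fixed, we rescale so that $v_k=1$. The *norm curve* of the left branch is

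$$N(\lambda)=L(\lambda)^p+\sum_{i<k}R_{v_i}(\lambda)^p,\qquad 0\le\lambda\le\tau. \tag{2}$$

The two branches join into one curve when the last entry $\xi\in[0,1]$ is the parameter:

$$\mathbf x(\xi)=\big(R_{v_1}(f(\xi)),\dots,R_{v_{k-1}}(f(\xi)),\xi,0,\dots,0\big),\qquad Z(\xi)=\sum_i x_i(\xi)^p. \tag{3}$$

On $[0,\kappa]$ we have $Z=N\circ f$, and on $[\kappa,1]$ the function $Z$ is strictly increasing.

The conjecture of [5] says that some derivative $N^{(r)}$ has only one zero crossing. We read this as "at most one", which is what the search needs. The experiments in [5] suggested $r=2$ and at most three roots of $N=z$, with occasional failures for very small $p$.

**Theorem 1.** *Let $0<p<1$.*

*(a) There is an integer $r\ge1$ such that, for all $k$ and $\mathbf v$, the function $N^{(r)}$ changes sign at most once on $(0,\tau)$. The least such integer $r(p)$ is as in the table.*

*(b) For all $k$, $\mathbf v$ and $z$, the equation $Z(\xi)=z$ has at most $K(p)$ solutions in $(0,1)$.*

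*(c) Problem (1) has at most $M(p)$ global minimizers, up to permutations of coordinates with equal $v_i$.*

| | $0<p\le\frac12$ | $\frac12<p<\frac35$ | $\frac35\le p<1$ |
|---|---|---|---|
| $r(p)$ | 2 | finite, and $\sim\log_2\frac1{2p-1}$ as $p\downarrow\frac12$ | 1 |
| $K(p)$ | 3 | 4 | 2 |
| $M(p)$ | 2 | 3 | 2 |

*(d) For every $p\notin(0.53,0.6)$, the bounds in (b) and (c) are attained by vectors with distinct entries. The bound in (b) is attained on the left branch alone.*

Thus the failures reported for small $p$ cannot occur in exact arithmetic. The exceptional exponents lie just above $1/2$, and no single order $r$ works for all of them.

Sec. 2 deduces (c) from (b), Sec. 3 proves the upper bounds, and Sec. 4 proves the lower bounds.

## 2. Projection of sorted non-negative data

By [5, 2], a minimizer satisfies $0\le x_i\le v_i$ and $\sum x_i^p=z$, and $v_i>v_j$ implies $x_i\ge x_j$. After permuting coordinates with equal $v_i$, it is *sorted*: $x_1\ge\dots\ge x_n$. It suffices to count sorted minimizers.

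In the variables $u_i=x_i^p$, problem (1) becomes

$$\max\ \sum_i g_i(u_i)\quad\text{s.t.}\quad \sum_i u_i=z,\ \ u_i\ge0,\qquad g_i(u)=p\big(v_iu^{1/p}-\tfrac12u^{2/p}\big).$$

Since $g_i'(u)=f_{v_i}(u^{1/p})$, the function $g_i$ is strictly convex up to $a_i=(\kappa v_i)^p$ and strictly concave afterwards. This is a knapsack problem with S-shaped returns, a setting in which exchange arguments are standard; see, e.g., [1]. We begin with Prop. 2.3 of [5], giving a proof that covers ties.

**Proposition 2.1.** *Let $\mathbf x$ be a sorted minimizer with $s$ non-zero entries. There is $\lambda\ge0$ with $f_{v_i}(x_i)=\lambda$ for $i\le s$, and $x_i=R_{v_i}(\lambda)$ for $i<s$.*

*Proof:* Transfers of mass between positive coordinates show that the numbers $g_i'(u_i)\ge0$, $i\le s$, are equal. Suppose $x_i<\kappa v_i$ for some $i<s$. Then

$$\lambda=f_{v_s}(x_s)\le f_{v_i}(x_s)\le f_{v_i}(x_i)=\lambda,$$

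which forces $v_s=v_i$ and $x_s=x_i$. Now $g_i=g_s$ is strictly convex near $u_i=u_s$, so a small transfer improves the objective. □

The CSC loop can be removed using the thresholds of the penalized problem [11]. Define

$$\mu_i=\max_{u>0}\frac{g_i(u)}u=\frac{p(2\kappa)^q}{1+q}\,v_i^{1+q},\qquad z_j=\sum_{i<j}R_{v_i}(\mu_j)^p.$$

Then $0=z_1<\dots<z_n$. Let $k(z)=\max\{j:z_j<z\}$.

**Proposition 2.2.** *With $k=k(z)$, every sorted minimizer has $u_i\ge a_i$ for $i<k$ and $u_i=0$ for $i>k$.*

*Proof:* For any $\mu>0$ we may replace each $g_i$ by $\tilde g_i(u)=g_i(u)-\mu u$. If $\mu\ge\mu_i$, then $0$ maximizes $\tilde g_i$. If $\mu\le\mu_i$, then $\bar u_i=R_{v_i}(\mu)^p>a_i$ maximizes it. In that case $\tilde g_i$ increases strictly on $[a_i,\bar u_i]$ and decreases strictly beyond $\bar u_i$.

Suppose the support size $s$ exceeds $k$, and take $\mu=\mu_{k+1}$. The first $k$ entries are right roots for a common multiplier, and

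$$\sum_{i\le k}u_i<z\le z_{k+1}=\sum_{i\le k}\bar u_i.$$

Hence $a_i\le u_i<\bar u_i$ for all $i\le k$. Move all the remaining mass to these coordinates without exceeding any $\bar u_i$. This strictly improves the objective, a contradiction.

Suppose next that $u_j<a_j$ for some $j<k$, and take $\mu=\mu_k$. Prop. 2.1 gives $s\le j$, so $\sum_{i<k}u_i=z>\sum_{i<k}\bar u_i$. Among the first $k-1$ coordinates, raise each $u_i<\bar u_i$ to $\bar u_i$. Take the required mass from the others, without lowering them below $\bar u_i$. This again is a strict improvement. □

If $k=1$, the sorted minimizer is unique. For $k\ge2$ define

$$G(y)=\max\Big\{\sum_{i<k}g_i(u_i):\ u_i\ge a_i,\ \sum_{i<k}u_i=y\Big\},\qquad \Psi(t)=g_k(t)+G(z-t).$$

The function $G$ is strictly concave, and the maximizer defining it is unique. It is differentiable for $y>\sum_{i<k}a_i$, because the Lagrange multiplier is then unique. By Prop. 2.2, a sorted minimizer is determined by $t=x_k^p$, and this $t$ maximizes $\Psi$ on $[0,z-\sum_{i<k}a_i]$.

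**Proposition 2.3.** *Let $k=k(z)\ge2$ and $0<\xi<1$, with $\xi^p$ interior to the domain of $\Psi$. Then $\Psi'(\xi^p)$ has the sign of $z-Z(\xi)$.*

*Proof:* The number $g_k'(\xi^p)=f(\xi)$ is a supergradient of $G$ at $\sum_{i<k}R_{v_i}(f(\xi))^p=Z(\xi)-\xi^p$. By strict concavity, $f(\xi)-G'(z-\xi^p)$ has the sign of $z-Z(\xi)$. □

**Proposition 2.4.** *If $Z=z$ has at most $K$ solutions in $(0,1)$ for $k=k(z)$, then there are at most $1+\lfloor K/2\rfloor$ sorted minimizers.*

*Proof:* Suppose there are $m\ge2$ of them. Then $z<Z(1)=\sum_{i\le k}v_i^p$, since otherwise $(v_1,\dots,v_k,0,\dots,0)$ would be the only one.

By Prop. 2.3, $\Psi$ is not constant between the values of $t$ given by two consecutive minimizers. Hence $\Psi'$ takes a negative value there and later a positive one. So $Z-z$ takes the signs $+,-$ in each of the $m-1$ gaps, and it is positive at $1$. Thus $2m-2\le K$. □

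Part (b) of Theorem 1 therefore implies part (c). The examples in Sec. 4 use two further facts.

**Proposition 2.5.** *Let $n\ge2$, and form $Z$ with $k=n$ and $v_n=1$.*

*(i) If $0<\xi<\kappa$ and $Z'(\xi)<0$, then no sorted minimizer, for any $z$, has $x_n=\xi$.*

*(ii) If $\mathbf x,\mathbf x'$ are sorted minimizers for $z<z'$, then $x_n\le x_n'$.*

*Proof:* (i) Otherwise $k(z)=n$ and $Z(\xi)=z$. Then $\Psi'<0$ just to the left of $\xi^p$, which contradicts maximality.

(ii) Suppose $t=x_n^p>t'=(x_n')^p$. Then $k(z)=k(z')=n$. Comparing $t$ with $t'$ in both problems and adding gives

$$G(z-t)+G(z'-t')\ge G(z-t')+G(z'-t).$$

This contradicts strict concavity. □

### 2.1. Algorithm

Theorem 1 and Prop. 2.2 make the search of [5] unconditional and remove its outer loop.

**Algorithm 1.** All sorted minimizers of (1).

1. Find $k=k(z)$ by binary search, and rescale so that $v_k=1$. If $Z(1)=z$, take $\mathbf x(1)$ as the only candidate and go to step 5.
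2. For $j=r(p),\dots,1$, locate the sign changes of $N^{(j)}$. For $j<r(p)$, there is at most one in each interval cut out by the sign changes of $N^{(j+1)}$.
3. Solve $Z(\xi)=z$ on each monotone piece of $Z$ in $(0,1)$, and record the candidates $\mathbf x(\xi)$.
4. Add the point of norm $\sum x_i^p=z$ that has right roots for a common multiplier in its first $k-1$ entries and zeros elsewhere, if it exists.
5. Return the best candidates, in the original scale.

At most five candidates are compared. Steps 2–4 use $O(r(p)^2)$ scalar root searches, each for a function with at most one sign change. This counts exact root searches and is not a bound on bit complexity.

## 3. Shape of the norm curve

Throughout this section $\nu=p/(1+q)$.

### 3.1. Exponents $p\ge3/5$

**Proposition 3.1.** *If $p\ge3/5$, then $N''>0$ at every zero of $N'$ in $(0,\tau)$.*

*Proof:* To a root $x$ of $f_v(x)=\lambda$ attach $y=x/((1+q)x-qv)$. Then $y<0$ for a left root, $y>1$ for a right root, and $(y-1)/y=q\lambda x^{-1-q}$. With $D=\lambda\,d/d\lambda$, implicit differentiation gives

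$$D\log x=\frac{1-y}q,\qquad Dy=\frac{y(y-1)((1+q)y-1)}q.$$

Put $h(y)=|y|^\nu|y-1|^{1-\nu}$. It follows that

$$DN=\frac pq(q\lambda)^\nu H,\qquad H=h(y_k)-\sum_{i<k}h(y_i),$$

and that

$$D\log h(y)=P(y):=\frac{(y-\nu)((1+q)y-1)}q.$$

The roots of the parabola $P$ add up to $d=(1+p)/(1+q)\in(1,2)$.

For $s>0$ let $\Delta(s)=\log h(s+d)-\log h(-s)$. Then $\Delta(\infty)=0$ and

$$\Delta'(s)=-\frac{\nu d}{s(s+d)}+\frac{(1-\nu)(2-d)}{s(s+d)+d-1}<0,$$

because $(1-\nu)(2-d)\le\nu d$ is equivalent to $p\ge3/5$. Hence $h(s+d)>h(-s)$.

At a zero of $H$ we have $k\ge2$. Write $y_k=-s$. For $i<k$ we get $h(y_i)\le h(-s)<h(s+d)$. Since $h$ increases on $(1,\infty)$, this gives $-s<y_i<s+d$, and so $P(y_i)<P(y_k)$. Therefore

$$DH=\sum_{i<k}h(y_i)\big(P(y_k)-P(y_i)\big)>0.\qquad□$$

Thus $N'$ has at most one zero, at which it turns from negative to positive. The curve $Z$ consists of at most one decreasing piece followed by an increasing piece. This proves (a) and (b) for $p\ge3/5$.

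### 3.2. Complex multipliers

For smaller $p$ we continue both roots to complex $\lambda$. The function $1/R$ is a Fuss–Catalan generating function. Its continuation in (i) below is known [10], and the trigonometric parametrization in (iii) appears in [8, 7]. We give a direct proof, since we need the left root as well. Put $\alpha=2q\pi$ and $\omega=\pi\nu$.

**Proposition 3.2.** *The roots have the following continuations.*

*(i) $R$ is analytic on $\mathbb C\setminus[\tau,\infty)$ and positive on $(-\infty,\tau)$. In the upper half-plane, $-\pi<\arg R<0$.*

*(ii) $\log L$ is analytic for $0<\arg\lambda<\alpha$. There $0<\arg L<2\pi$, and $\arg L<\pi$ when $\arg\lambda<\alpha/2$. For $0\le\gamma\le\alpha$,*

$$\log L(te^{\mathrm i(\alpha-\gamma)})=2\pi\mathrm i+\overline{\log L(te^{\mathrm i\gamma})}. \tag{4}$$

*For $0<t<\tau$ the function continues further, with*

$$\log L(te^{\mathrm i(\alpha+\gamma)})=2\pi\mathrm i+\log L(te^{\mathrm i\gamma}). \tag{5}$$

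*(iii) Both roots have continuous boundary values. For $t>\tau$ we have $L(t+\mathrm i0)=\overline{R(t+\mathrm i0)}=:X(t)$. The angle $\phi=\arg X$ runs through $(0,\pi/(1+q))$, and*

$$|X|=\frac{\sin q\phi}{\sin(1+q)\phi},\qquad|1-X|=\frac{\sin\phi}{\sin(1+q)\phi},\qquad t=|X|^q|1-X|. \tag{6}$$

*(iv) Uniformly as $\lambda\to\infty$ with $0\le\arg\lambda\le\min(\alpha,\pi)$, we have $L^p\sim e^{\mathrm i\omega}\lambda^\nu$ and $R_v^p\sim e^{-\mathrm i\omega}\lambda^\nu$.*

*Proof:* On the upper half-plane let $\Phi(x)=q\log x+\log(1-x)$, with principal logarithms. Describe $x$ by the angles $\phi$ and $\chi$ at the vertices $0$ and $1$ of the triangle $0,1,x$. They range over $\phi,\chi>0$, $\phi+\chi<\pi$, and $\operatorname{Im}\Phi=q\phi-\chi$.

For $-\pi<\gamma<q\pi$, the level set $\operatorname{Im}\Phi=\gamma$ is therefore a single arc. It runs to infinity from $0$, $\kappa$ or $1$, according as $\gamma>0$, $\gamma=0$ or $\gamma<0$. Since $\Phi'\ne0$, the real part of $\Phi$ is strictly monotone along it. Thus $\Phi$ maps the half-plane conformally onto

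$$\{-\pi<\operatorname{Im}\zeta<q\pi\}\setminus(-\infty,\log\tau].$$

The intervals $(-\infty,0)$, $(0,\kappa)$, $(\kappa,1)$ and $(1,\infty)$ correspond to the upper edge, the upper side of the slit, its lower side, and the lower edge.

Consequently $\Phi^{-1}(\log\lambda)$ continues $L$ to $0<\arg\lambda<q\pi$ and $R$ to $-\pi<\arg\lambda<0$. Schwarz reflection gives (i), the singularity at $0$ being removable. Reflection in the ray $\arg\lambda=q\pi$, where $\arg L=\pi$, gives (4). Combining it with reflection in $(0,\tau)$ gives (5).

On the arc $\chi=q\phi$, the law of sines gives (6). Finally, the roots satisfy $x^{1+q}\sim-\lambda$ at infinity, and (iii) determines the branches in (iv). □

Let $\rho(t)=\operatorname{Im}X(t)^p>0$ for $t>\tau$, and $\rho(t)=0$ for $t\le\tau$. Put $\rho_v(t)=v^p\rho(t/v^{1+q})$. Since $\nu<1$, Cauchy's formula gives, for $j\ge1$ and $v\ge1$,

$$\frac{(R_v^p)^{(j)}(\lambda)}{j!}=-\frac1\pi\int_\tau^\infty\frac{\rho_v(t)\,dt}{(t-\lambda)^{j+1}}. \tag{7}$$

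Now consider the function

$$S=L^p+R^p,$$

which does not depend on the data. Its boundary values on $(0,\infty)$ are real, so it is analytic across this half-line, *including at $\tau$*. By (7),

$$\frac{N^{(j)}(\lambda)}{j!}=\frac{S^{(j)}(\lambda)}{j!}+\frac1\pi\int_\tau^\infty\frac{w(t)\,dt}{(t-\lambda)^{j+1}},\qquad w=\rho-\sum_{i<k}\rho_{v_i}. \tag{8}$$

The data enter only through $w$. We show that $w$ changes sign at most once, however large $k$ is.

**Proposition 3.3.** *Let $p\le2/3$. Then $t\rho'(t)/\rho(t)$ is positive and strictly decreasing on $(\tau,\infty)$. There is $t_0\in[\tau,\infty]$ with $w\ge0$ on $(\tau,t_0)$ and $w\le0$ on $(t_0,\infty)$. If $v_i>1$ for all $i<k$, then $t_0>\tau$ and both inequalities are strict.*

*Proof:* Regard $\ell_0=\log|X|$ and $\ell_1=\log|1-X|$ as functions of $\phi$. For $|y|<\pi$ we have $y\cot y=1-\sum_{j\ge1}\beta_jy^{2j}$ with all $\beta_j>0$. By (6),

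$$\ell_0'=\sum_{j\ge1}\beta_j\big((1+q)^{2j}-q^{2j}\big)\phi^{2j-1},\qquad \ell_1'=\sum_{j\ge1}\beta_j\big((1+q)^{2j}-1\big)\phi^{2j-1}.$$

Both are positive and increasing, so $\log t=q\ell_0+\ell_1$ increases with $\phi$.

The ratio of the coefficients is $1+(1-q^{2j})/((1+q)^{2j}-1)$. It decreases in $j$, because $(1-q^{2j})/j$ decreases and $((1+q)^{2j}-1)/j$ increases. The lemma of Biernacki and Krzyż [4] states that a quotient of convergent power series decreases on the positive axis if the denominator has positive coefficients and the coefficient ratios decrease; see also [3]. Hence $\ell_0'/\ell_1'$ decreases.

Since $\rho=|X|^p\sin p\phi$,

$$\frac{t\rho'(t)}{\rho(t)}=\frac p{q+\ell_1'/\ell_0'}+\frac{p\cot p\phi}{q\ell_0'+\ell_1'}.$$

Here $p\phi<\omega\le\pi/2$. Both terms are thus positive and decreasing, the second strictly.

For $v>1$, it follows that $\rho_v/\rho$ vanishes up to $\tau v^{1+q}$ and increases strictly afterwards. For $v=1$ it is constant. The claims follow from $w/\rho=1-\sum_{i<k}\rho_{v_i}/\rho$. □

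The series also show that $t-\tau\asymp\phi^2$ and $\rho\asymp\sqrt{t-\tau}$ near $\tau$. By (7) and the analyticity of $S$, for every $j\ge1$,

$$(R^p)^{(j)}(\lambda)\to-\infty,\qquad(L^p)^{(j)}(\lambda)\to+\infty\qquad\text{as }\lambda\uparrow\tau. \tag{9}$$

The next step is a form of the classical variation diminishing argument [9]. It reduces the conjecture to a property of $S$.

**Proposition 3.4.** *Let $p\le2/3$ and $r\ge1$. If $S^{(r)}\le0<S^{(r+1)}$ on $(0,\tau)$, then $N^{(r+1)}>0$ at every zero of $N^{(r)}$ in $(0,\tau)$. In particular, there is at most one such zero.*

*Proof:* Let $N^{(r)}(\lambda)=0$. Put $y_0=1/(t_0-\lambda)\ge0$, with $y_0=0$ if $t_0=\infty$. Subtract $y_0$ times (8) for $j=r$ from (8) for $j=r+1$:

$$\frac{N^{(r+1)}(\lambda)}{(r+1)!}=\frac{S^{(r+1)}(\lambda)}{(r+1)!}-y_0\frac{S^{(r)}(\lambda)}{r!}+\frac1\pi\int_\tau^\infty\frac{w(t)}{(t-\lambda)^{r+1}}\Big(\frac1{t-\lambda}-y_0\Big)dt.$$

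The integrand is non-negative by Prop. 3.3, so the right side is positive. □

### 3.3. Exponents $p\le1/2$

**Proposition 3.5.** *If $p\le1/2$, then $(-1)^{j-1}S^{(j)}>0$ on $(0,\infty)$ for all $j\ge1$.*

*Proof:* Here $\alpha\ge\pi$, so $S$ is analytic on $\mathbb C\setminus(-\infty,0]$. It is bounded near $0$ and is $O(|\lambda|^\nu)$ at infinity. As $R$ is positive on the negative axis, Cauchy's formula gives

$$(-1)^{j-1}\frac{S^{(j)}(\lambda)}{j!}=\frac1\pi\int_0^\infty\frac{\operatorname{Im}L(te^{\mathrm i\pi})^p}{(t+\lambda)^{j+1}}\,dt. \tag{10}$$

For $p<1/2$ the numerator is positive, because $0<p\arg L<\pi$. For $p=1/2$ it equals $\rho(t)$, by (4). □

Prop. 3.4 now applies with $r=2$, so $r(p)\le2$. Moreover, $N'$ first decreases and then increases, where either part may be absent. Hence $Z$ has at most three strictly monotone pieces: increasing, decreasing, increasing. This proves (b) for $p\le1/2$.

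### 3.4. Exponents $1/2<p<3/5$

Now $\alpha<\pi$, and (10) is not available. Put

$$\delta=\pi-\alpha=(2p-1)\pi\in(0,\pi/5).$$

The equation $L(1-L)^{1/q}=\lambda^{1/q}$ shows that $L^p=\lambda^{p/q}A(\lambda^{1/q})$ near $0$, with $A$ analytic and $A(0)=1$. Since $1<p/q<3/2$ and $R'(0)=-1$, we obtain

$$S'(0+)=-p,\qquad N'(0+)<0\ \ (k\ge2),\qquad(-1)^jN^{(j)}(0+)=+\infty\ \ (j\ge2). \tag{11}$$

For derivatives of high order, the singularity at $0$ controls the sign on all of $(0,\tau)$.

**Proposition 3.6.** *There is an absolute constant $C$ such that, for $1/2<p<3/5$ and $j\ge1$, the inequality $\delta(1+\cos^2\delta)^j>Cj^{5/2}$ implies $(-1)^jS^{(j)}>0$ on $(0,\tau)$.*

*Proof:* Fix $\lambda\in(0,\tau)$ and let $b=\tau\cos^2\delta$. Since $1/4\le\tau<1$, the number $b$ is bounded below by a positive absolute constant.

Consider the disc $|\zeta-\lambda|\le\lambda+b$, slit along $[-b,0]$. Its points with $|\arg\zeta|\ge\alpha$ satisfy $|\zeta|\le b/\cos\delta<\tau$. So $S$ is analytic on the slit disc, by Prop. 3.2. Both roots satisfy $|x|^q|1-x|=|\zeta|<3$ there, which gives $|x|<4$ and $|S|\le8$. Cauchy's formula yields

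$$(-1)^j\frac{S^{(j)}(\lambda)}{j!}\ge\frac1\pi\int_0^b\frac{-\operatorname{Im}S(-t+\mathrm i0)}{(t+\lambda)^{j+1}}\,dt-\frac8{(\lambda+b)^j}.$$

Let $x=L(te^{\mathrm i\delta})$. Since $\delta<\alpha/2$, we have $0<\arg x<\pi$, and hence $\delta<\delta+p\arg x<\pi-\delta$. Also $|x|^q\ge t/5$. By (5) and $2\pi p=\pi+\delta$,

$$-\operatorname{Im}S(-t+\mathrm i0)=|x|^p\sin(\delta+p\arg x)\ge(t/5)^{3/2}\sin\delta.$$

Keep only the part $t\le b/j$ of the integral, and use

$$\frac{\lambda+b}{\lambda+b/j}\ge\frac{\tau+b}{\tau+b/j}\ge\frac{1+\cos^2\delta}{1+1/j}.$$

For an absolute constant $C'>0$ this gives

$$(-1)^j(\lambda+b)^j\frac{S^{(j)}(\lambda)}{j!}\ge C'\delta j^{-5/2}(1+\cos^2\delta)^j-8.\qquad□$$

Prop. 3.4 thus applies to every sufficiently large odd $r$. So $r(p)$ is finite, which completes the proof of the conjecture, and

$$r(p)\le(1+o(1))\log_2\frac1{2p-1}\qquad(p\downarrow1/2). \tag{12}$$

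Rolle's theorem would now give a root count that diverges as $p\downarrow1/2$. The argument principle gives a uniform one.

**Proposition 3.7.** *For $1/2<p<3/5$, the equation $Z(\xi)=z$ has at most four solutions in $(0,1)$.*

*Proof:* The case $k=1$ is trivial, so let $k\ge2$. The proof has three stages.

*Stage 1: the ray $\arg\lambda=\alpha$.* For $0<t\le\tau$, equation (4) gives $L(te^{\mathrm i\alpha})^p=-e^{\mathrm i\delta}L(t)^p$. Together with Prop. 3.2(i), this shows that

$$\operatorname{Im}N(te^{\mathrm i\alpha})<0\qquad(0<t\le\tau). \tag{13}$$

We claim that

$$J(t)=\operatorname{Im}\big[e^{\mathrm i\delta}(N(te^{\mathrm i\alpha})-z)\big]$$

increases strictly for $t\ge\tau$. Integrate (7) by parts and use $\alpha+\delta=\pi$. Each right root then contributes to $J'(t)$ the amount

$$\operatorname{Im}\frac1\pi\int_\tau^\infty\frac{\rho_{v_i}'(s)\,ds}{s-te^{\mathrm i\alpha}}>0.$$

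By (4), the left root contributes $|X|^p\sin(p\phi-2\delta)$ to $J$. The derivative of this term in $\phi$ has the sign of

$$\cos(p\phi-2\delta-\arctan\ell_0'). \tag{14}$$

Put $\psi=(1+q)\phi$. From (6) and $\sin q\phi\ge q\sin\phi$,

$$0<\ell_0'=\frac{q\sin\phi}{\sin q\phi\,\sin\psi}-\cot\psi\le\tan\frac\psi2.$$

The angle in (14) is therefore below $\omega<\pi/2$ and at least $p\phi-2\delta-\psi/2$. This lower bound is affine in $\phi$, with endpoint values $-2\delta$ and $\omega-2\delta-\pi/2$. Both exceed $-\pi/2$: the inequality $\omega>2\delta$ is equivalent to $4p^2-9p+4>0$, which holds for $p\le3/5$. So (14) is positive, proving the claim.

*Stage 2: general position.* Suppose there are five solutions. By (11) and analyticity, $Z$ is not constant on any interval. Choose a point with $Z\ne z$ in each of the six intervals determined by the solutions.

Each solution lies between two chosen points, where the signs of $Z-z$ are opposite, both positive, or both negative. Raise $z$ slightly if "both positive" is at least as frequent as "both negative", and lower it otherwise. Then $Z-z$ has at least five sign changes. These survive small perturbations, so we may assume $v_i>1$ for $i<k$.

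On $(\tau,\infty)$ we have $\operatorname{Im}N(t+\mathrm i0)=w(t)$, which now has at most one zero. On the ray, $\operatorname{Im}N$ has at most countably many zeros, by (13) and real analyticity for $t>\tau$. After a further small change of $z$, the function $N-z$ has no zero on $[\tau,\infty)$ or on the closed ray.

*Stage 3: winding.* For large $T$, follow the path from $\tau$ to $T$ along the real axis, then along the circle to $Te^{\mathrm i\alpha}$, and then along the ray to $0$. Let $\Theta$ be a continuous argument of $N-z$ on this path, with $\Theta(\tau)\in\{0,\pi\}$. We bound $\Theta$ on each piece.

- On $[\tau,T]$ the imaginary part is first positive and then possibly negative, by Prop. 3.3. Hence $\Theta<2\pi$.
- On the arc, $N\sim(e^{\mathrm i\omega}+(k-1)e^{-\mathrm i\omega})\lambda^\nu$. The argument of this expression lies in $[-\omega,\omega]$, so $\operatorname{Re}(N-z)>0$. Hence $\Theta<5\pi/2$.
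- On the ray, as $t$ decreases from $T$ to $\tau$, the quantity $J=|N-z|\sin(\Theta+\delta)$ decreases. Initially $\Theta+\delta<3\pi$. To reach $4\pi$, it would have to make $J$ negative and later zero, which is impossible. Hence $\Theta<4\pi$.
- For $0<t\le\tau$, inequality (13) prevents $\Theta$ from reaching $4\pi$. Hence $\Theta(0)\le4\pi$.

Let $m$ be the number of zeros of $N-z$ in $(0,\tau)$, counted with multiplicity. Close the path along $[0,\tau]$, passing above these zeros on small semicircles. The argument principle gives $\Theta(0)-\Theta(\tau)-m\pi\ge0$, so $m\le4-\Theta(\tau)/\pi$.

The right branch adds at most one solution. It does so only if $N(\tau)<z$, and then $\Theta(\tau)=\pi$. The total is at most four, a contradiction. □

Parts (b) and (c) of Theorem 1 are now proved.

## 4. Extremal examples

### 4.1. The order of the derivative

**Proposition 4.1.** *As $p\downarrow1/2$, $\ r(p)\ge(1-o(1))\log_2(1/(2p-1))$.*

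*Proof:* Let $1/2<p<3/5$. No even $r$ has the property in Theorem 1(a). Indeed, take $\mathbf v=(2,\dots,2,1)$ and $k=n$. By (9) and (11), $N^{(r)}\to+\infty$ at both ends of $(0,\tau)$. By (7), $N^{(r)}(\tau/2)<0$ once $n$ is large.

An odd $r$ fails whenever

$$S^{(r)}(\tau)>0>S^{(r+1)}(\tau). \tag{15}$$

To see this, take $\mathbf v=(V,1,1)$ and $k=3$, so that $N=S+R_V^p$. By (9), we can fix $\lambda^*<\tau$ at which the signs in (15) persist and $(S+R^p)^{(r)}(\lambda^*)<0$. As $V\to\infty$, we have $(R_V^p)^{(r)}(\lambda^*)\to0$. So some $V>1$ gives $N^{(r)}(\lambda^*)=0$, and then $N^{(r+1)}(\lambda^*)<0$ by (7). Since $N^{(r)}$ is negative near $0$ by (11), it changes sign at least twice.

It remains to establish (15). We indicate the dependence on $p$ by subscripts and write

$$S_p(\tau_ps)=\sum_je_j(p)(s-1)^j,\qquad|s-1|<1.$$

Fix $\varrho\in(0,1)$. On the upper half of the circle $|s-1|=\varrho$, the two roots are simple. They are obtained by continuation along this compact arc from the real roots at $s=1-\varrho$. By the implicit function theorem, they depend smoothly on $p$ near $1/2$, uniformly on the arc. Conjugate symmetry and Cauchy's estimate give

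$$|e_j(p)-e_j(1/2)|\le C_\varrho(2p-1)\varrho^{-j}.$$

At $p=1/2$, apply (10) with $\lambda=\tau$ and keep only the part $t+\tau\le2\tau/\varrho$ of the integral. This gives

$$(-1)^{j-1}e_j(1/2)\ge C_\varrho'(\varrho/2)^j\qquad(j\ge1)$$

with $C_\varrho'>0$. Thus (15) holds for all odd $r$ with

$$r\le\frac{\log(1/(2p-1))}{\log(2/\varrho^2)}-O_\varrho(1).$$

Since $\varrho<1$ was arbitrary, the result follows. □

Together with (12), this proves the asymptotic formula in Theorem 1(a).

### 4.2. Several nearest points

For $c>0$ and a large integer $m$, let $V=(mp/c)^{1/(2q)}$ and

$$\mathbf v(m,c)=\big(V+1,\ V+\tfrac12,\ \dots,\ V+\tfrac1m,\ 1+\tfrac1m,\ 1\big),\qquad k=n=m+2.$$

The entries are distinct, so all minimizers are sorted. Let $B=\sum_{i\le m}v_i^p$. The scaling of $R_v$ and the expansion $R(\lambda)=1-\lambda+O(\lambda^2)$ give, as $m\to\infty$,

$$\sum_{i\le m}R_{v_i}(\lambda)^p-B\to-c\lambda,\qquad\frac12\sum_{i\le m}\big(v_i-R_{v_i}(\lambda)\big)^2\to\frac{c\lambda^2}{2p}, \tag{16}$$

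uniformly for bounded $\lambda$. Hence

$$N(\lambda)-B\to S(\lambda)-c\lambda \tag{17}$$

uniformly on $[0,\tau]$, and the derivatives converge locally uniformly in $(0,\tau)$. All these limits are uniform for $c$ in compact subsets of $(0,\infty)$.

We allow the values $z=0$ and $z=\sum v_i^p$, whose minimizers are $\mathbf 0$ and $\mathbf v$. The balls are dilates of one compact set, so limits of minimizers are minimizers when $(\mathbf v,z)$ converges.

**Proposition 4.2.** *For every $p\in(0,1)$, some instance with distinct entries has at least two minimizers.*

*Proof:* Take $c>\max(0,S'(\tau/2))$ and $m$ large. By (17) and Prop. 2.5(i), no minimizer has $x_n=\xi:=L(\tau/2)$. Consider the values of $z$ admitting a minimizer with $x_n\le\xi$, and those admitting one with $x_n\ge\xi$. These two non-empty closed sets cover $[0,\sum v_i^p]$, so they intersect. □

**Proposition 4.3.** *For $1/2<p\le0.53$, some instance with distinct entries has three minimizers.*

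*Proof:* We first compute $c_0=S'(\tau)$. With $x=\kappa e^s$,

$$\eta:=\frac{2(1-f(x)/\tau)}{q(1+q)}=s^2+\frac{1+2q}3s^3+O(s^4).$$

The two roots have $s=\pm\sqrt\eta-(1+2q)\eta/6+O(\eta^{3/2})$. So $S=\kappa^p\big(2-p(3-5p)\eta/3+o(\eta)\big)$, and

$$c_0=\frac{2p(3-5p)\kappa^p}{3q(1+q)\tau}>0.$$

Using $\kappa^p\tau=q/(1+q)^2$, we find

$$(1-\kappa)^2+\frac{c_0\tau^2}{2p}=\frac{8q+1}{3(1+q)^3}<\frac12.$$

The inequality holds because the fraction decreases for $q>5/16$ and equals $4.76/9.529569$ at $q=0.47$. We can therefore fix $c_1>c_0$ and $\lambda'>\tau$ with

$$E:=(1-\kappa)^2+\frac{c_1\lambda'^2}{2p}<\frac12.$$

Since $S'(0+)<0$ and $S'(\tau)<c_1$, we can choose $0<\xi_1<\xi_2<\kappa$, with $\lambda_j=f(\xi_j)$, such that

$$\tfrac12(1-\xi_1)^2>E,\qquad S'(\lambda_1)<c_1,\qquad S'<c_1\ \text{ on }[\lambda_2,\tau].$$

Fix $c_2>c_1$ with $c_2>S'$ on $[\lambda_1,\lambda_2]$. Call a minimizer *intermediate* if $x_n\in[\xi_1,\xi_2]$. For large $m$, (17) and Prop. 2.5(i) give two facts:

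- For $c\in[c_1,c_2]$, no minimizer has $x_n\in\{\xi_1,\xi_2\}$.
- For $c=c_2$, no minimizer is intermediate.

For $c=c_1$, an intermediate minimizer does exist. Take

$$\mathbf y=(R_{v_1}(\lambda'),\dots,R_{v_m}(\lambda'),\kappa,\kappa),\qquad z=\sum y_i^p.$$

By (16), the objective at $\mathbf y$ tends to $E$. So for large $m$, every minimizer has $x_n>\xi_1$, and hence $Z(x_n)=z$. Moreover,

$$z-B\to S(\tau)-c_1\lambda'<S(\tau)-c_1\tau=\min_{[\lambda_2,\tau]}\big(S(\lambda)-c_1\lambda\big). \tag{18}$$

Thus $Z>z$ on $[\xi_2,1]$ for large $m$, which forces $x_n<\xi_2$.

Fix such an $m$. By compactness, there is a largest $c^*\in[c_1,c_2]$ for which some $z^*$ admits an intermediate minimizer $\mathbf x^*$. The two facts above give $c^*<c_2$ and $\xi_1<x_n^*<\xi_2$.

Letting $c\downarrow c^*$ shows that, at $c^*$, every $z$ near $z^*$ has a minimizer with $x_n\notin(\xi_1,\xi_2)$. By Prop. 2.5(ii), this minimizer has $x_n\le\xi_1$ if $z<z^*$, and $x_n\ge\xi_2$ if $z>z^*$. Let $z\to z^*$ from each side. We obtain two minimizers at $z^*$ that differ from each other and from $\mathbf x^*$. □

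### 4.3. Several roots on the left branch

**Proposition 4.4.** *For every $p\notin(0.53,0.6)$, there is an instance with distinct entries for which $N-z$ has $K(p)$ sign changes in $(0,\tau)$.*

*Proof:* For $p\ge3/5$, take $\mathbf v=(2,1)$ and $k=2$. Then $N'(0+)<0$ because $p/q>1$, and $N'(\tau-)=+\infty$. A level slightly above the minimum of $N$ is crossed twice.

For the other cases use $\mathbf v(m,c)$. Define $\sigma(\lambda)=(S(\tau)-S(\lambda))/(\tau-\lambda)$, with $\sigma(\tau)=S'(\tau)$. By (17),

$$N(\lambda)-N(\tau)\to(\tau-\lambda)(c-\sigma(\lambda)).$$

Suppose $c-\sigma$ takes alternating signs at $j$ points of $(0,\tau)$, ending with $+$. For large $m$, so does $N-N(\tau)$. By (9), $N-N(\tau)$ is negative at a further point close to $\tau$. For $z$ slightly below $N(\tau)$, the function $N-z$ therefore has at least $j+1$ sign changes.

If $p\le1/2$, Prop. 3.5 shows that $\sigma$ is positive and strictly decreasing. Any $c\in(\sigma(\tau),\sigma(0))$ gives $j=2$.

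Let $1/2<p\le0.53$. Pass to a convergent subsequence of the multipliers of the intermediate minimizers found for $c=c_1$ in Prop. 4.3. By (17) and (18), the limit $\lambda\in[\lambda_1,\lambda_2]$ satisfies

$$S(\lambda)-c_1\lambda<S(\tau)-c_1\tau.$$

Thus $\max\sigma>c_1>\sigma(\tau)>0$. The maximum is not attained at $0$, since $\sigma'(0+)=(\sigma(0)+p)/\tau$ would then be positive. Any $c$ strictly between $\max(\sigma(0),\sigma(\tau))$ and $\max\sigma$ gives $j=3$. □

For $p\le1/2$, three sign changes of $N-z$ force two of $N'$, so $r(p)=2$. This completes the proof of Theorem 1.

## 5. Conclusion

The norm curve conjecture of Das Gupta and Kumar holds for every $0<p<1$, with a derivative order that depends only on $p$. Projection onto the $L_p$ ball reduces to comparing at most five candidates, and up to symmetry at most three points are optimal. Two questions remain. We have not determined the exact value of $r(p)$ for $1/2<p<3/5$, and we have not shown that the bounds four and three are attained for $0.53<p<0.6$.

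## References

[1] S. Ağralı and J. Geunes. Solving knapsack problems with S-curve return functions. *European J. Oper. Res.*, 193, 2009.

[2] S. Bahmani and B. Raj. A unifying analysis of projected gradient descent for $\ell_p$-constrained least squares. *Appl. Comput. Harmon. Anal.*, 34, 2013.

[3] Á. Baricz, J. Vesti, and M. Vuorinen. On Kaluza's sign criterion for reciprocal power series. *Ann. Univ. Mariae Curie-Skłodowska Sect. A*, 65(2):1–16, 2011.

[4] M. Biernacki and J. Krzyż. On the monotonity of certain functionals in the theory of analytic functions. *Ann. Univ. Mariae Curie-Skłodowska Sect. A*, 9, 1955.

[5] M. Das Gupta and S. Kumar. Non-convex p-norm projection for robust sparsity. In *ICCV*, pages 1593–1600, 2013.

[6] J. Duchi, S. Shalev-Shwartz, Y. Singer, and T. Chandra. Efficient projections onto the $\ell_1$-ball for learning in high dimensions. In *ICML*, 2008.

[7] P. J. Forrester and D.-Z. Liu. Raney distributions and random matrix theory. *J. Stat. Phys.*, 158, 2015. arXiv:1404.5759.

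[8] U. Haagerup and S. Möller. The law of large numbers for the free multiplicative convolution. In *Operator Algebra and Dynamics*. Springer, 2013.

[9] S. Karlin. *Total Positivity*, Vol. I. Stanford University Press, 1968.

[10] J.-G. Liu and R. L. Pego. On generating functions of Hausdorff moment sequences. *Trans. Amer. Math. Soc.*, 368, 2016. arXiv:1401.8052.

[11] G. Marjanovic and V. Solo. On $\ell_q$ optimization and matrix completion. *IEEE Trans. Signal Process.*, 60, 2012.

[12] L. Shen and J. Yu. Exact series and error-controlled evaluation of the nonconvex $\ell_p$ proximity operator. arXiv:2606.31951, 2026.

[13] X. Yang, J. Wang, and H. Wang. Towards an efficient approach for the nonconvex $\ell_p$ ball projection: algorithm and analysis. *JMLR*, 23(101):1–31, 2022.

[14] J.-H. Won, K. Lange, and J. Xu. A unified analysis of convex and non-convex $\ell_p$-ball projection problems. arXiv:2203.00564, 2022.
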